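# Polynomial-time localization of all generically localizable sensors in random planar networks, for almost every anchor fraction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study sensor network localization from exact distances in a random planar network of constant mean degree, in which a constant fraction of the nodes are anchors. Only some of the sensors in such a network can be located. We prove that, for every mean degree and every anchor fraction outside a closed set of measure zero, with high probability *every* generically localizable sensor is localized by a subnetwork with $O(\log n)$ nodes. Hence all these sensors can be located, to $b$ bits, with $b\,n^{O(1)}$ arithmetic operations. The main step shows that the influence of boundary conditions on rigidity decays exponentially. We also treat arbitrary generic networks with a unique realization, in any fixed dimension. Once a random $\varepsilon$-fraction of the sensors become anchors, with high probability each sensor is determined by the data within $O(\varepsilon^{-1}\log n)$ hops.

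**Keywords** Sensor network localization · Graph realization · Rigidity theory · Random geometric graphs · Average-case complexity

**Mathematics Subject Classification** 52C25 · 60D05 · 60K35 · 68Q25 · 90C35

## 1 Introduction

In the *Sensor Network Localization* problem we know the positions of some nodes, the *anchors*, and the distances between certain pairs of nodes. We wish to find the positions of the other nodes, the *sensors*.

For generic positions in the plane, rigidity theory tells us which sensors the graph forces to have a unique position. Following Jackson, Jordán and Szabadka [14], Jordán and Tanigawa [16] have characterized these *localizable* sensors, and they can be listed in polynomial time. Computing their positions is another matter. Localization is hard in the worst case even when the solution is unique [3], and no polynomial algorithm is known for generic instances.

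The known efficient methods ask for more than uniqueness. Trilateration [9] needs a special ordering of the sensors. So and Ye [19] proved that the semidefinite programming (SDP) relaxation of [5] is exact precisely when the solution remains unique in all higher dimensions. They also showed that it locates every strongly localizable subnetwork, and that it can fail on a network that is unique in the plane. They asked how anchors should be supplied to an instance on which it fails.

These methods are usually tested on random networks, in which nodes are scattered over a square, nearby nodes are linked, and some fraction of the nodes are anchors. It is natural to ask whether, on such a network, an efficient algorithm can locate *all* the localizable sensors.

### 1.1 Our contribution

We show that it can, for every constant mean degree and almost every anchor fraction. Call a connected subnetwork a *witness* for a sensor if the sensor is localizable in that subnetwork alone. Our main result (Theorem 2) is that the size of a smallest witness has an exponential tail. Thus, with high probability, every localizable sensor has a witness with $O(\log n)$ nodes, and this order is optimal. Each witness can then be solved in polynomial time by real algebraic methods.

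No lower bound on the mean degree is needed, and the anchor fraction may be arbitrarily small. Distances are exact, and time is counted in arithmetic operations. The exponent in the running time depends on the two parameters. For each mean degree, the excluded anchor fractions form a closed set of measure zero. We do not know whether this set is empty.

The difficulty is that rigidity is not a local property: a sensor may be held in place by a very large structure, no part of which is rigid by itself. We prove that such structures are exponentially rare (Theorem 1). A dimension count shows that the nodes whose status depends on distant data are sparse. These nodes also lie on long paths. Sparse paths have to wind, and winding paths contain more nodes than the count allows.

Our second result (Theorem 3) needs no randomness in the graph and holds in every dimension. Take any generic network with a unique realization, and turn each sensor into an anchor with probability $\varepsilon$. With high probability, every sensor is then determined by the data within $O(\varepsilon^{-1}\log n)$ hops. If the graph has polynomial growth, the whole network can be localized in polynomial time. This bears on the question of So and Ye, with efficient solvability in place of exactness of the SDP: for such networks any constant fraction of anchors suffices, and their placement need not be planned.

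Let us relate these results to earlier work. The guarantees for trilateration [9] and for SDP [15,18] on random networks require a mean degree of order at least $\log n$, where the whole network is localizable. Partially localizable networks were studied by Goldenberg et al. [10]. At constant degree, it is easy to locate all but a small fraction of the localizable sensors, because witnesses in the infinite network are finite. El Alaoui and Montanari [8] obtained near-optimality results of this kind for other estimation problems on amenable graphs. Such arguments give no bound on the largest witness. For rigidity percolation on the triangular lattice without anchors, Holroyd [13] proved that free and wired boundary conditions give the same rigid clusters, except possibly at the critical point. We need a comparison of this type with an exponential rate.

Several of our tools are borrowed. The dimension count is a form of the usual boundary-versus-volume argument of statistical mechanics. The winding argument is a qualitative version of the method of Aizenman and Burchard [1]. Its use on a disagreement set follows the work of Ding and Xia [7] and Aizenman, Harel and Peled [2] on the random field Ising model. The last step of Theorem 3 is Beck's argument [4].

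### 1.2 Outline of the paper

Section 2 contains the definitions and the facts that we quote. Section 3 describes the algorithm. In Sect. 4 we prove that boundary influence decays exponentially. In Sect. 5 we pass from rigidity to uniqueness and prove the main theorem. Section 6 treats arbitrary networks. Section 7 compares our notion of localizability with others, and Sect. 8 lists open questions.

## 2 Preliminaries

A *network* $G$ consists of a finite graph $(V,E)$, a set $A\subseteq V$ of anchors, and positions $p:V\to\mathbb R^d$. A *realization* is a map $q:V\to\mathbb R^d$ such that

$$
q_a=p_a\quad(a\in A),\qquad \|q_x-q_y\|=\|p_x-p_y\|\quad(xy\in E).\tag{1}
$$

We always assume that $p$ is *generic*, that is, its coordinates are algebraically independent over $\mathbb Q$. We write $G[W]$ for the subnetwork induced by $W\subseteq V$. Except in Sect. 6, we take $d=2$.

**Definition 1** *A network determines a sensor $x$ if $q_x=p_x$ in every realization. The sensor is (generically) localizable if this holds for every generic $p$. A witness for $x$ is a connected set $W\ni x$ such that $x$ is localizable in $G[W]$.*

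### 2.1 Rigidity

A *flex* is a map $v:V\to\mathbb R^d$ that vanishes on $A$ and satisfies $(p_x-p_y)^{\mathrm T}(v_x-v_y)=0$ for all $xy\in E$. A node is *fixed* if every flex vanishes at it. Let $F(G)$ be the set of fixed nodes, anchors included.

Let $G^+$ be obtained from $G$ by adding $d+2$ generic *dummy* anchors and then joining all pairs of anchors. This changes neither the flexes nor the realizations.

Given edge weights $\omega$, the *resultant* at $x$ is $\sum_y\omega_{xy}(p_x-p_y)$. A *stress* is a weighting all of whose resultants vanish. Linear duality gives two facts.

* **(S1)** If $y$ is a fixed sensor, then some weighting has any prescribed resultant at $y$ and resultant zero at all other sensors.
* **(S2)** If the non-zero resultants of a weighting all occur at vertices of one rigid subgraph, then the weighting can be made into a stress by changing weights in that subgraph only.

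For (S2), note that the resultants of any weighting are orthogonal to the trivial motions.

Now let $d=2$. A *circuit* of the rigidity matroid is a minimal edge set that supports a non-zero stress. Two edges lie in the same *matroid component* if they are equal or some circuit contains both. We use the following standard properties (see [12] and [16, Lemmas 3.1 and 3.2]).

* **(R1)** Every node of $F(G)$ is fixed in $G[F(G)]$. Indeed, $F(G)$ and the dummy anchors form a maximal clique in the matroid closure of $G^+$, and in the plane such a clique induces a rigid subgraph.
* **(R2)** Each matroid component is a rigid induced subgraph, and two components share at most one vertex. The restriction of a stress to a component is a stress. Adding an edge between two vertices of one component does not change the vertex sets of the components.

The anchor clique of $G^+$ lies in a single matroid component, the *anchor component*. The *core* $K(G)$ is the set of nodes of $G$ in that component. By (R2) we have $A\subseteq K(G)\subseteq F(G)$, and clearly $K(G[W])\subseteq K(G)$.

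The theorem of Jordán and Tanigawa [16, Theorem 8.1], applied to $G^+$, says that a sensor is localizable if and only if it lies in the anchor component and is joined there to each anchor by three internally disjoint paths. By Menger's theorem, this reads as follows.

* **(R3)** A sensor $x$ is localizable if and only if $x\in K(G)$ and, for every set $S\not\ni x$ of at most two nodes, $G[K(G)\setminus S]$ contains a path from $x$ to an anchor.

Condition (R3) can be tested in polynomial time.

### 2.2 Random networks

Fix $\lambda>0$ and $\alpha\in(0,1)$. The nodes are the points of a Poisson process of intensity $\lambda$. Each is an anchor independently with probability $\alpha$, and two nodes are adjacent if their distance is at most $1$. We identify nodes with their positions, which are almost surely generic.

The *random network* is the part of this process in a square $\Omega$ of area $n/\lambda$. It has $n$ nodes in expectation, and mean degree $\pi\lambda$ away from the boundary. The letters $C,c$ denote positive constants that may depend on $\lambda$ and $\alpha$, but not on $\Omega$. We write $B(z,r)$ for the closed disk with centre $z$ and radius $r$. Paths are simple.

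We shall tile the plane by square *cells* of various sizes. Two cells are *close* if their indices differ by at most $2$ in each coordinate. Connectedness of a set of cells refers to this relation.

**Proposition 1** *For every $\theta\in(0,1]$ there is $\eta(\theta)>0$ with the following property. Suppose that each cell is bad with probability at most $\eta(\theta)$, and that its status depends only on the process within ten side lengths of its centre. Then a given cell lies in a connected set of $j$ cells, at least $\theta j$ of them bad, with probability at most $2^{-j}$.*

*Proof* There are at most $C_1^j$ choices for the connected set and its bad cells, where $C_1$ is absolute. Among any $\theta j$ cells, at least $\theta j/441$ have independent statuses. Choose $\eta$ so that $C_1\eta^{\theta/441}\le 1/2$. □

## 3 The witness method

The input consists of the graph, the anchor positions, the edge lengths and an integer $b\ge1$.

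1. List the localizable sensors, using (R3).
2. For $k=1,2,\dots$, list the connected sets of $k$ nodes and apply (R3) to each. Stop when every localizable sensor has a witness.
3. For each localizable sensor, solve (1) on its witness and output its position to within $2^{-b}$.

We count arithmetic operations and comparisons on real numbers. On a witness with $k$ nodes, system (1) is equivalent to one quartic equation in at most $2k$ unknowns. Renegar [17] showed that the solvability of $m$ polynomial equations and inequalities of degree at most $\Delta$ in $N$ real unknowns can be decided with $(m\Delta)^{O(N)}$ operations. By bisection, Step 3 therefore costs $b\,2^{O(k)}$ operations per sensor.

The method is correct on every generic planar network. Its running time depends on the size of the smallest witnesses, which we now study.

## 4 Analysis of boundary influence

### 4.1 Undecided nodes

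For a bounded region $U$, let $G_U$ be the network of the nodes in $U$. The *rim* of $U$ is the set of its nodes within distance $1$ of $\mathbb R^2\setminus U$. Let $G_U^{w}$ be $G_U$ with every rim node made into an anchor.

**Definition 2** *The set of undecided nodes of $U$ is $D(U)=F(G^w_U)\setminus F(G_U)$. For $R\ge2$, let $D_R$ be the set of nodes $x$ such that $x\in D(B(x,R))$.*

The next proposition is deterministic, so it applies both to the process in the plane and to its restriction to $\Omega$.

**Proposition 2**

1. *If $U\subseteq U'$, then*
$$F(G_U)\subseteq F(G_{U'})\cap U\subseteq F(G^w_{U'})\cap U\subseteq F(G_U^w).$$
*In particular, $D(U')\cap U\subseteq D(U)$, and $D_R$ decreases with $R$.*
2. *If $x\in D_R$ and $2\le r\le R$, then $D_r\cap B(x,R-r)$ contains a path from $x$ to a node at distance more than $R-r-1$ from $x$.*

*Proof* A flex of $G_{U'}$ restricts to a flex of $G_U$. A flex of $G_U^w$, extended by zero, is a flex of $G^w_{U'}$. Adding anchors can only enlarge the fixed set. This proves part 1.

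For part 2, we claim that every connected component $X$ of $D(U)$ meets the rim. Suppose not, and let $v$ be a flex of $G_U$. Every neighbour of $X$ in $F(G_U^w)\setminus X$ lies in $F(G_U)$, where $v$ vanishes. Hence the map that equals $v$ on $X$ and zero elsewhere is a flex of the subnetwork of $G_U^w$ induced by $F(G_U^w)$. By (R1), it is zero. Thus $X\subseteq F(G_U)$, a contradiction.

Now take $U=B(x,R)$ and follow a path in $D(U)$ from $x$ to the rim. By part 1, its nodes in $B(x,R-r)$ belong to $D_r$. □

We first work with the process in the whole plane. Let $m_\alpha(R)$ be the expected number of nodes of $D_R$ per unit area.

**Proposition 3** *We have $\int_0^1 m_\alpha(R)\,d\alpha\le 8\lambda/R$. Hence, for almost every $\alpha$,*

$$
\liminf_{R\to\infty}R\,m_\alpha(R)<\infty.\tag{2}
$$

*Proof* Let $U=B(0,R/2)$. Let $\Phi$ be the dimension of the flex space of $G_U$ minus that of $G_U^w$. Then $\Phi$ lies between $0$ and twice the number of rim nodes, so $0\le \mathbb E\Phi\le2\pi\lambda R$.

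Making a sensor $x$ into an anchor lowers the dimension of a flex space by the dimension of its set of values at $x$. The flexes of $G_U^w$ form a subspace of those of $G_U$. Thus $\Phi$ never increases under this operation, and it drops by at least $1$ if $x\in D(U)$.

Given the positions, the expectation of $\Phi$ is a polynomial in $\alpha$. Its derivative is minus the sum, over all nodes, of these expected drops. Integrating, we get

$$\int_0^1\mathbb E|D(U)|\,d\alpha\le 2\pi\lambda R.$$

If $x\in U$, then $U\subseteq B(x,R)$. So $D_R\cap U\subseteq D(U)$, and $\mathbb E|D(U)|\ge\pi R^2m_\alpha(R)/4$. This gives the first claim. The second follows from Fatou's lemma. □

### 4.2 Paths of undecided nodes are long

Condition (2) leaves room for a bounded number of straight paths across a disk of radius $R$. We now rule these out.

Given $s\ge1$, we cut a path into *steps*. Each step starts where the previous one ends, and stops at the first node at distance at least $s$ from its start. The final incomplete piece is discarded.

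**Proposition 4** *Let $\theta\in(0,1)$ and $s\ge2/\theta$. Suppose that the cells of side $s$ satisfy the hypothesis of Proposition 1 with $\eta(\theta/16)$. Then, with probability tending to $1$ as $t\to\infty$, every path in $B(0,t)$ satisfies*

$$sg\ge(1-\theta)\|x-y\|-O(s\log t),$$

*where $x,y$ are its ends and $g$ is the number of its steps that start in cells that are not bad.*

*Proof* Let $h$ be the number of distinct bad cells in which steps start. The cells in which steps start form a connected set of size at most $g+h$. By Proposition 1 and a union bound, with probability tending to $1$ all paths satisfy $h\le\theta(g+h)/16+3\log_2t$. Hence $h\le\theta g/8+6\log_2t$.

Now walk along the steps. On reaching a step that starts in a bad cell, jump to the end of the last step that starts in that cell. Each jump covers a distance of at most $4s$, and there are at most $h$ jumps. Therefore

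$$\|x-y\|\le(s+1)g+4sh+s\le(1+\theta)sg+O(s\log t).\qquad\square$$

**Proposition 5** *If (2) holds, then $\liminf_{L\to\infty}\mathbb P\big(D_{3L}\cap B(0,L)\ne\emptyset\big)=0$.*

*Proof* Choose $C_0\ge1$ such that the set $\mathcal S=\{R\ge2:Rm_\alpha(R)\le C_0\}$ is unbounded. Put $\kappa=1/(16C_0)$.

*Step 1: straight paths are unlikely.* Let $M$ be a large integer, let $R\in\mathcal S$, and put $s=MR$. Call a path *straight* if its ends are at least $s$ apart and all its nodes lie within $\kappa R$ of the line through its ends.

By discretizing angles and offsets, we find $O((M/\kappa)^2)$ lines such that every straight path in $B(0,3s)$ lies within $2\kappa R$ of one of them. Cut the strip of width $4\kappa R$ around each line into rectangles of length $R$. The ends of a straight path project to points of the line at least $(M-1)R$ apart. So the path has at least $R/2$ nodes in each of $M-2$ consecutive rectangles.

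The expected number of nodes of $D_R$ in a rectangle is $4\kappa R^2m_\alpha(R)\le R/4$. Hence a rectangle contains at least $R/2$ of them with probability at most $1/2$. For every fourth rectangle in a strip, these events are independent. Thus $D_R\cap B(0,3s)$ contains a straight path with probability

$$O\big(M^3\kappa^{-2}2^{-M/4}\big).$$

Fix $M$ so that this is at most $\eta(1/32)/2$ for all $R\in\mathcal S$. Define $\delta>0$ by $1+\delta=\sqrt{1+4\kappa^2/M^2}$.

*Step 2: lengths grow faster than distances.* Call $\mu\ge1$ *admissible* if there is $R_0$ with the following property. For every $\varepsilon>0$, with probability tending to $1$ as $t\to\infty$, every path in $D_{R_0}\cap B(0,t)$ with ends $x,y$ has at least $\mu\|x-y\|-\varepsilon t$ edges.

Clearly $1$ is admissible. We show that if $\mu$ is admissible, then so is $(1+\delta/4)\mu$. Choose $\varepsilon,\theta\in(0,1/2)$ with

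$$
(\mu-2\varepsilon)(1-\theta)+\mu\delta/2\ge(1+\delta/4)\mu.\tag{3}
$$

Take $R\in\mathcal S$ with $R\ge R_0$, and use cells of side $s=MR$. Call the cell with centre $z$ *slow* if every path in $D_R\cap B(z,3s)$ with ends $x,y$ has at least $\mu\|x-y\|-\varepsilon s$ edges. Call it *winding* if it is slow and $D_R\cap B(z,3s)$ contains no straight path. Both properties depend only on the process in $B(z,4s)$.

Since $D_R\subseteq D_{R_0}$, the probability that a cell is slow tends to $1$ as $R\to\infty$. Fix $R$ so large that Proposition 4 applies twice: with parameter $\theta$ when "bad" means "not slow", and with parameter $1/2$ when it means "not winding".

Consider a step of a path in $D_R$, say from $u$ to $u'$. If it starts in a slow cell, it has at least $(\mu-\varepsilon)s$ edges. If it starts in a winding cell, it contains a node $w$ at distance more than $\kappa R$ from the line $uu'$. Then

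$$\|u-w\|+\|w-u'\|\ge\sqrt{s^2+4\kappa^2R^2}=(1+\delta)s,$$

so the step has at least $(\mu-2\varepsilon)s+\mu\delta s$ edges.

Sum these bounds over the steps, and use Proposition 4 and (3). With probability tending to $1$, every path in $D_R\cap B(0,t)$ with ends $x,y$ has at least $(1+\delta/4)\mu\|x-y\|-O(\log t)$ edges. This proves the claim. Since $\delta$ does not depend on $\mu$, there are arbitrarily large admissible numbers.

*Step 3: counting nodes.* Let $\mu>1$ be admissible, and let $L\to\infty$ in $\mathcal S$. If $D_{3L}$ meets $B(0,L)$, then Proposition 2 gives a path in $D_L\cap B(0,3L)$ whose ends are at least $L$ apart. Outside an event of probability $o(1)$, such a path has at least $(\mu-1)L$ nodes. On the other hand, $\mathbb E|D_L\cap B(0,3L)|\le9\pi C_0L$. By Markov's inequality,

$$\mathbb P\big(D_{3L}\cap B(0,L)\neq\emptyset\big)\le \frac{9\pi C_0}{\mu-1}+o(1).$$

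Now let $\mu\to\infty$. □

### 4.3 Exponential decay

**Definition 3** *The pair $(\lambda,\alpha)$ is regular if $\mathbb P(D_{3L}\cap B(0,L)\ne\emptyset)<\eta(1)$ for some $L\ge2$.*

We write $D^\Omega(U)$ and $D^\Omega_R$ for the sets of Definition 2 when the process is restricted to $\Omega$.

**Theorem 1** *The regular pairs form an open set, and for every $\lambda>0$ the pair $(\lambda,\alpha)$ is regular for almost every $\alpha\in(0,1)$. If $(\lambda,\alpha)$ is regular, then for every square $\Omega$, every unit square $Q$ and every $R\ge2$,*

$$
\mathbb P(D^\Omega_R\cap Q\neq\emptyset)\le Ce^{-cR}.\tag{4}
$$

*Proof* The event in Definition 3 depends on a bounded region, so its probability is continuous in $(\lambda,\alpha)$. This gives openness. The claim about almost every $\alpha$ follows from Propositions 3 and 5.

Let $L$ be as in Definition 3, and call a cell of side $L$ bad if it meets $D_{3L}$. For large $R$, Proposition 2 shows that a node of $D_R$ lies in a connected set of at least $cR$ bad cells. Proposition 1 then gives, in the whole plane,

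$$
\mathbb P(D_R\cap Q\ne\emptyset)\le Ce^{-cR}.\tag{5}
$$

The same argument gives (4) once we show that

$$
\sup_\Omega\ \mathbb P\big(D^\Omega_{3L}\cap B(0,L)\ne\emptyset\big)\to0\qquad(L\to\infty),\tag{6}
$$

where $\Omega$ ranges over squares of all sizes and positions.

On the event in (6), the set $D_L^\Omega\cap B(0,3L)$ contains a path $\gamma$ whose ends are at least $L$ apart. In particular, we may assume that $\Omega$ has side at least $L/\sqrt2$. Put $\rho=\sqrt L$. A node of $\gamma$ at distance at least $\rho$ from $\partial\Omega$ belongs to $D_\rho$. By (5), outside an event of probability $o(1)$, the path $\gamma$ stays within $\rho$ of $\partial\Omega$. It remains to block paths that run along the boundary.

Let $z\in\partial\Omega$ be at distance at least $4\rho$ from the corners. The *gate* at $z$ is the closed rectangle $T\subseteq\Omega$ of width $1$ and depth $\rho$ whose base is centred at $z$. Put $U=B(z,3\rho)$, and say that the gate is *shut* if $D^\Omega(U)\cap T=\emptyset$. For large $L$, Proposition 2 shows that $\gamma$ avoids every shut gate.

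We claim that a gate is shut with probability bounded away from zero. A node of $D^\Omega(U)\cap T$ at depth at least $j\ge2$ belongs to $D_j$. By (5), there is a constant $j_0$ such that, with probability at least $1/2$, the set $X=D^\Omega(U)\cap T$ lies in the part $T_0$ of the gate of depth at most $j_0$. Deleting $X$ leaves $F(G_U)$ unchanged, by (R1), and it cannot enlarge $F(G_U^w)$. Thus it shuts the gate.

Now delete each node of $T_0$ independently with probability $1/2$. Since $T_0$ has bounded area, the deleted set is exactly $X$ with probability at least a positive constant. The law of the thinned process has density at most $e^{\lambda j_0/2}$ with respect to the original law. This proves the claim.

Place gates along each side at spacing $7\rho$. The gates on one side are shut independently. The ends of $\gamma$ differ by at least $L/\sqrt2$ in a direction parallel to a side of $\Omega$. So, for large $L$, the path must visit at least $\sqrt L/15$ consecutive gates on one side. Only $O(\sqrt L)$ gates meet $B(0,3L)$. Hence this has probability $O(\sqrt L\,e^{-c\sqrt L})$, which proves (6). □

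## 5 Connections to global rigidity

Theorem 1 concerns fixed sensors, which may still have several possible positions. We now turn to localizable sensors.

In this section $(\lambda,\alpha)$ is regular, $G$ is the random network in $\Omega$, and $K=K(G)$. We use cells whose side $L$ is a large integer. For the cell with centre $z$, put

$$B_j=B(z,jL),\qquad G_z=G_{B_7},\qquad K_z=K(G_z).$$

**Definition 4** *The cell with centre $z$ is good if the following hold, and bad otherwise.*

* *(a) $D_L^\Omega\cap B_6=\emptyset$.*
* *(b) Every matroid component of the graph $G_z$, with no edges added, that has at least $L$ vertices contains two anchors.*
* *(c) For every set $S$ of at most two nodes, every connected component of $G[(K_z\cap B_3)\setminus S]$ that has at least $L$ nodes contains an anchor.*

These conditions depend only on the process in $B_7$.

**Proposition 6** *The probability that a cell is good tends to $1$ as $L\to\infty$, uniformly in $\Omega$ and in the cell.*

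*Proof* For (a), use Theorem 1. For (b) and (c), condition on the positions, and let $N$ be the number of nodes of $G_z$. There are at most $N^2$ matroid components, and they do not depend on which nodes are anchors. So (b) fails with probability at most $N^2L(1-\alpha)^{L-1}$.

The set $K_z$ does depend on the anchor set $A$ of $G_z$. However, by (R2), making a node of $K_z$ into an anchor does not change $K_z$. Hence, for a given set $T$, the event $\{K_z=T\}$ is the intersection of $\{A\subseteq T\}$ with an increasing event in $A\cap T$. By Harris's inequality, an increasing and a decreasing event are negatively correlated under a product measure. Therefore

$$\mathbb P(A\cap X=\emptyset\mid K_z=T)\le(1-\alpha)^{|X|}\qquad\text{for all }X\subseteq T.$$

Given $T$, condition (c) concerns at most $(N+1)^3$ specified sets. So it fails with probability at most $(N+1)^3(1-\alpha)^L$. Finally, $\mathbb E(N+1)^3=O(L^6)$. □

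**Proposition 7** *If the cell with centre $z$ is good, then $K\cap B_3=K_z\cap B_3$.*

*Proof* We know that $K_z\subseteq K$. Suppose that $x\in(K\cap B_3)\setminus K_z$, so that $x$ is a sensor. Let $e$ be an edge at $x$ in the anchor component of $G^+$. Some circuit $Z$ of $G^+$ contains both $e$ and an edge between two dummy anchors. Let $\omega$ be a stress with support $Z$.

Let $H$ be the matroid component of $G_z^+$ that contains $e$. It is not the anchor component, so by (R2) it contains at most one anchor. Hence it is also a matroid component of $G_z$. By (b) it has fewer than $L$ vertices, and so it lies in $B_4$.

Restrict $\omega$ to the edges of $G$ inside $B_6$. A sensor $y$ at which this weighting has a non-zero resultant lies in the rim of $B_6$ and on $Z$. Thus $y\in K\subseteq F(G)$. By (a) and Proposition 2, the sensor $y$ is fixed in $G_{B(y,L)}$. By (S1), we can cancel its resultant by changing weights inside $B(y,L)$, without affecting the resultants at the other sensors. This disk lies in $B_7$ and avoids $B_4$.

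After doing this for every such $y$, we apply (S2) to the anchor clique. We obtain a stress of $G_z^+$ that agrees with $\omega$ on $H$. By (R2), the restriction of $\omega$ to $H$ is a stress. It is non-zero, and its support is a proper subset of the circuit $Z$. This is a contradiction. □

For a sensor $x$, let $\mathcal C_x$ be the largest connected set of cells that contains the cell of $x$ and whose other cells are all bad. Let $W_x$ be the set of nodes within distance $7L$ of the centre of a cell that belongs to $\mathcal C_x$ or is close to one of its cells.

**Proposition 8** *If $x$ is localizable in $G$, then it is localizable in $G[W_x]$.*

*Proof* Let $U$ be the set of nodes in the cells of $\mathcal C_x$, and let $K'=K(G[W_x])$. A node outside $U$ with a neighbour in $U$ lies in a good cell. For the centre $z$ of that cell, Proposition 7 gives

$$
K\cap B(z,3L)\subseteq K_z\subseteq K'.\tag{7}
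$$

We first show that $K\cap U\subseteq K'$. Suppose that $y\in (K\cap U)\setminus K'$. As in the previous proof, choose an edge $e$ at $y$, a circuit $Z$ through $e$ and an edge between dummy anchors, and a stress $\omega$ with support $Z$. Restrict $\omega$ to the edges of $G$ with an end in $U$. The non-zero resultants occur at anchors in $W_x$, or at nodes of $K\setminus U$ adjacent to $U$. By (7), all of these lie in $K'$.

By (S2), changing weights in the anchor component of $G[W_x]^+$ produces a stress. The edge $e$ lies in a different matroid component. The restriction of the stress to that component is a non-zero stress supported on a proper subset of $Z$, which is impossible. Hence $K\cap U\subseteq K'$, and in particular $x\in K'$.

We now verify the path condition in (R3). Let $S\not\ni x$ have at most two nodes, and take a path from $x$ to an anchor in $G[K\setminus S]$. If it stays in $U$, then it lies in $K'$. Otherwise, let $y$ be its first node outside $U$, and let $z$ be the centre of the cell of $y$.

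If the rest of the path stays in $B(z,3L)$, then the whole path lies in $K'$ by (7). If not, the component of $y$ in $G[(K_z\cap B(z,3L))\setminus S]$ has at least $L$ nodes, and by (c) it contains an anchor. In every case $x$ is joined to an anchor in $G[K'\setminus S]$. □

We can now prove the main result.

**Theorem 2** *Let $\lambda>0$. For every $\alpha\in(0,1)$ outside a relatively closed set of measure zero, namely whenever $(\lambda,\alpha)$ is regular, there are $C,c>0$ such that the random network has the following properties.*

1. *For every unit square $Q$ and every $k\ge1$, the probability that $Q$ contains a localizable sensor with no witness of at most $k$ nodes is at most $Ce^{-ck}$.*
2. *For large $n$, with probability at least $1-n^{-2}$, every localizable sensor has a witness with at most $C\log n$ nodes, and the witness method locates all localizable sensors to within $2^{-b}$ in at most $b\,n^C$ operations.*

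*Proof* By Proposition 6, we can fix $L$ so that each cell is bad with probability at most $\eta(1/2)$. The sets $\mathcal C_x$ and $W_x$ depend only on the cell of $x$, and $Q$ meets at most four cells. For a given cell and $j\ge2$, Proposition 1 shows that $|\mathcal C_x|\ge j$ has probability at most $2^{-j}$.

If $|\mathcal C_x|<j$, then $W_x$ lies in one of at most $C^j$ specified regions, each of area at most $Cj$. Take $j=\lfloor c'k\rfloor$, where $c'>0$ is small. By the Poisson tail bound, the probability that one of these regions contains more than $k$ nodes is at most $Ce^{-ck}$. By Proposition 8, the component of $x$ in $G[W_x]$ is a witness. This proves part 1.

A union bound over $O(n)$ unit squares shows that, with probability at least $1-n^{-3}$, all localizable sensors have witnesses with at most $k_0=O(\log n)$ nodes. By Cayley's formula, the expected number of connected sets of $k$ nodes is at most

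$$n\,(\pi\lambda)^{k-1}k^{k-2}/k!\ \le\ nC^k.$$

By Markov's inequality, with probability at least $1-n^{-3}$ there are only $n^{O(1)}$ connected sets with at most $k_0$ nodes. Then Steps 1 and 2 take polynomial time, and Step 3 takes $nb\,2^{O(k_0)}=b\,n^{O(1)}$ operations. □

The Poisson network has exactly $n$ nodes and $\lfloor\alpha n\rfloor$ anchors with probability of order $1/n$. Conditioning on this event shows that part 2 also holds, with probability $1-O(1/n)$, for $n$ independent uniform nodes of which $\lfloor\alpha n\rfloor$ are anchors.

## 6 Arbitrary networks with random anchors

We now allow any graph and any fixed dimension $d$. Let $N_r(x)$ be the set of nodes within $r$ hops of $x$. We begin with a statement about linear equations.

**Proposition 9** *Consider a homogeneous linear system in an unknown $f:V\to\mathbb R^k$ whose only solution is zero. Suppose that each equation is attached to a node, and involves $f$ only at that node and its neighbours. Mark each node independently with probability $\varepsilon$. Let $x\in V$, and let $R\ge1$ be an integer.*

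*Then, with probability at least $1-k|N_{2R}(x)|(1-\varepsilon)^R$, we have $f_x=0$ for every $f$ that satisfies the equations attached to $N_{2R}(x)$ and vanishes at the marked nodes of $N_{2R}(x)$.*

*Proof* Let $\mathcal F$ be the solution space of the equations attached to $N_{2R}(x)$. For $1\le j\le R$, let $S_j=N_{2j}(x)\setminus N_{2j-2}(x)$. Suppose that $f\in\mathcal F$ vanishes on $S_j$. Then the map that equals $f$ on $N_{2j}(x)$ and zero elsewhere solves the whole system. So $f$ vanishes on $N_{2j}(x)$.

For $0\le j\le R$, take the members of $\mathcal F$ that vanish at the marked nodes of $S_{j+1},\dots,S_R$, and restrict them to $N_{2j}(x)$. Let $\Delta_j$ be the dimension of the resulting space.

For $j\ge1$, the first paragraph shows that a member of this space is determined by its values on $S_j$. Hence it is determined by some $\Delta_j$ scalar coordinates at nodes of $S_j$. We can choose these coordinates before looking at the marks in $S_j$. Each belongs to an unmarked node with probability $1-\varepsilon$, and $\Delta_{j-1}$ is at most the number that do. Therefore

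$$\mathbb E\Delta_{j-1}\le(1-\varepsilon)\,\mathbb E\Delta_j.$$

Since $\Delta_R\le k|N_{2R}(x)|$, the result follows from Markov's inequality applied to $\Delta_0$. □

We need two facts about stresses.

* **(G1)** A generic globally rigid framework in $\mathbb R^d$ with at least $d+2$ vertices has a stress $\omega$ with the following property. The only real functions $f$ on the vertices with $\sum_{u}\omega_{yu}(f_y-f_u)=0$ for all $y$ are the affine functions of the positions (Gortler, Healy and Thurston [11]).
* **(G2)** If $p$ is generic and $q$ has the same edge lengths, then every stress for $p$ is a stress for $q$ (Connelly [6]; see also [11]).

**Theorem 3** *Let $G$ be a generic network in $\mathbb R^d$ with $n\ge2$ nodes and a unique realization. Make each sensor into an anchor independently with probability $\varepsilon\in(0,1)$.*

1. *With probability at least $1-1/n$, every remaining sensor $x$ is determined by the subnetwork on $N_r(x)$, where $r=6\lceil\varepsilon^{-1}\log(2dn^4)\rceil+4$.*
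2. *Suppose that $|N_r(x)|\le a\,r^a$ for some constant $a$ and all $x$ and $r\ge1$. Then, with probability at least $1-1/n$, all sensors can be located to within $2^{-b}$ in $b\,n^{O(1)}$ operations. The exponent depends only on $a$, $d$ and $\varepsilon$.*

*Proof* Mark each node with probability $\varepsilon$, so that the marked sensors are the new anchors. The original framework $G^+$ is globally rigid. Let $\omega$ be the stress given by (G1).

We apply Proposition 9 to two systems, neither of which depends on the marks. The first defines the flexes of $G$. Its only solution is zero, because a generic globally rigid framework is infinitesimally rigid. The second is

$$
f_y=0\quad(y\in A),\qquad\sum_{u:\,yu\in E}\omega_{yu}(f_y-f_u)=0\quad(y\in V).\tag{8}
$$

A solution of (8), extended by zero to the dummy anchors, is affine by (G1). It vanishes at the dummy anchors, so it is zero.

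Fix a sensor $x$ and an integer $R\ge1$. Put $W=N_{6R+4}(x)$ and $\beta=\max_y|N_{6R+4}(y)|$. Outside an event of probability at most

$$
2d\beta^2(1-\varepsilon)^R,\tag{9}
$$

both of the following hold.

* (i) Every $y\in N_{4R+3}(x)$ is fixed in $G[N_{2R+1}(y)]$, with the new anchors.
* (ii) The conclusion of Proposition 9 holds at $x$ for system (8).

Assume (i) and (ii), and restrict $\omega$ to the edges of $G$ inside $N_{4R+3}(x)$. Non-zero resultants occur only at anchors and at nodes exactly $4R+3$ hops from $x$. By (i) and (S1), we can cancel those at sensors, using edges of $G[W]$ that do not meet $N_{2R}(x)$. Then we apply (S2) to the clique on the old, new and dummy anchors. This gives a stress $\omega'$ of $G[W]^+$. It agrees with $\omega$ on every edge that meets $N_{2R}(x)$, except possibly on edges between two anchors.

Let $q$ be a realization of $G[W]$ with the new anchors, and let $f$ be one coordinate of $q-p$, extended by zero. By (G2), $\omega'$ is a stress for both $p$ and $q$. Since $f$ vanishes at all anchors, it satisfies the equations of (8) attached to $N_{2R}(x)$. By (ii), $f_x=0$. Hence $G[W]$ determines $x$. Part 1 now follows from (9), the bound $\beta\le n$, and a union bound over $x$.

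For part 2, put $r=6R+4$ and $\Gamma=a(2r+1)^a$. By the growth assumption, we can choose a constant $R$ for which (9) is at most $1/(2e\Gamma)$. Call a sensor $x$ *pending* if it is unmarked and $G[N_r(x)]$ does not determine it. By [17], this can be tested with a bounded number of operations. Sensors that are pairwise more than $2r$ hops apart are pending independently.

From a connected set of at least $j\Gamma$ pending sensors we can select $j$ sensors greedily, each exactly $2r+1$ hops from the set of those selected before it. The selected set is connected in a graph of maximum degree at most $\Gamma$, so there are at most $n(e\Gamma)^j$ possibilities for it. Thus such a set exists with probability at most $n2^{-j}$. Taking $j=\lceil2\log_2n\rceil$, we see that with probability at least $1-1/n$ every connected component $X$ of pending sensors has $O(\log n)$ nodes.

Let $W$ now be the set of nodes within $r+1$ hops of $X$. It also has $O(\log n)$ nodes. Every realization $q$ of $G[W]$ agrees with $p$ at the neighbours of $X$ outside $X$. So the map that equals $q$ on $X$ and $p$ elsewhere is a realization of $G$, and uniqueness gives $q=p$ on $X$. We can therefore locate $X$ from $G[W]$ as in Sect. 3. The other sensors are located from subnetworks of bounded size. □

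The growth assumption holds for every network of bounded radio range with a bounded number of nodes per unit cube, whichever links are missing.

## 7 A comparison of notions

### 7.1 Localizability and the SDP relaxation

Suppose that a generic subnetwork is uniquely or strongly localizable in the sense of [19]. Then it has a unique planar realization. Since global rigidity is a generic property [6,11], its sensors are localizable. Thus Theorem 2 covers every sensor covered by Theorems 2 and 4 of [19]. Unlike those results, it places no condition on realizations in higher dimensions.

### 7.2 Localizable sensors and determined sensors

A sensor that is not fixed has a continuum of possible positions. A sensor that is fixed but not localizable has finitely many, and for some generic placements it may have only one [14]. Theorem 2 makes no claim about such sensors. It concerns those whose uniqueness is guaranteed by the graph.

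### 7.3 Logarithmic witnesses are necessary

Place $k$ disks of radius $0.01$ at the points $(0.3i,0)$, $1\le i\le k$. Consider the event that each disk contains exactly one node, that only the first three of these are anchors, and that no other node lies within distance $2$ of the disks. It has probability at least $e^{-Ck}$.

On this event the last sensor is localizable by trilateration. Every witness for it contains an anchor, and so has at least $(k-3)/3$ nodes. For $k=\lfloor(\log n)/(2C)\rfloor$, some translate of the event occurs in $\Omega$ with probability tending to $1$. Hence the order $\log n$ in Theorem 2 is optimal, for all $\lambda$ and $\alpha$.

## 8 Conclusion

We have shown that, for every constant mean degree and almost every anchor fraction, all generically localizable sensors of a random planar network can with high probability be located from exact distances in polynomially many arithmetic operations. We have also shown that random anchors make localization local in every generic network with a unique realization.

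Several questions remain. First, is every pair $(\lambda,\alpha)$ regular? Our proof averages over $\alpha$, and it gives no explicit value for the exponent in Theorem 2. Secondly, does Theorem 2 hold in three dimensions? There the planar facts (R1)–(R3) are not available. Thirdly, can a semidefinite relaxation of polynomial size replace the algebraic solution of the witnesses, and how much noise can it tolerate?

## References

1. Aizenman, M., Burchard, A.: Hölder regularity and dimension bounds for random curves. Duke Math. J. **99**, 419–453 (1999)
2. Aizenman, M., Harel, M., Peled, R.: Exponential decay of correlations in the 2D random field Ising model. J. Stat. Phys. **180**, 304–331 (2020)
3. Aspnes, J., Goldenberg, D., Yang, Y.R.: On the computational complexity of sensor network localization. ALGOSENSORS 2004, LNCS **3121**, 32–44 (2004)
4. Beck, J.: An algorithmic approach to the Lovász local lemma I. Random Struct. Algorithms **2**, 343–365 (1991)
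5. Biswas, P., Ye, Y.: Semidefinite programming for ad hoc wireless sensor network localization. Proceedings 3rd IPSN, pp. 46–54 (2004)
6. Connelly, R.: Generic global rigidity. Discrete Comput. Geom. **33**, 549–563 (2005)
7. Ding, J., Xia, J.: Exponential decay of correlations in the two-dimensional random field Ising model. Invent. Math. **224**, 999–1045 (2021)
8. El Alaoui, A., Montanari, A.: On the computational tractability of statistical estimation on amenable graphs. Probab. Theory Relat. Fields **181**, 815–864 (2021)
9. Eren, T., Goldenberg, D.K., Whiteley, W., Yang, Y.R., Morse, A.S., Anderson, B.D.O., Belhumeur, P.N.: Rigidity, computation, and randomization in network localization. Proceedings 23rd INFOCOM (2004)
10. Goldenberg, D.K., et al.: Network localization in partially localizable networks. Proceedings 24th INFOCOM (2005)
11. Gortler, S.J., Healy, A.D., Thurston, D.P.: Characterizing generic global rigidity. Amer. J. Math. **132**, 897–939 (2010)
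12. Graver, J., Servatius, B., Servatius, H.: Combinatorial Rigidity. AMS (1993)
13. Holroyd, A.E.: Rigidity percolation and boundary conditions. Ann. Appl. Probab. **11**, 1063–1078 (2001)
14. Jackson, B., Jordán, T., Szabadka, Z.: Globally linked pairs of vertices in equivalent realizations of graphs. Discrete Comput. Geom. **35**, 493–512 (2006)
15. Javanmard, A., Montanari, A.: Localization from incomplete noisy distance measurements. Found. Comput. Math. **13**, 297–345 (2013)
16. Jordán, T., Tanigawa, S.: Characterizing globally linked pairs in graphs. arXiv:2603.25428 (2026)
17. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symb. Comput. **13**, 255–299 (1992)
18. Shamsi, D., Taheri, N., Zhu, Z., Ye, Y.: On sensor network localization using SDP relaxation. arXiv:1010.2262 (2010)
19. So, A.M.-C., Ye, Y.: Theory of semidefinite programming for sensor network localization. Math. Program. Ser. B **109**, 367–384 (2007)
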